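# Iterated posteriors against arbitrary estimators in indirect Gaussian sequence space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior with iteration parameter $\eta$ is obtained by raising the likelihood to the power $\eta$. We determine how close its quadratic risk can be brought to that of an arbitrary estimator by a choice of prior, which may depend on $\eta$ and on the noise level. For every bounded diagonal operator, compact parameter set and integer $\eta$, some prior has at most $1+1/\eta$ times the risk of the estimator at every point of the set. Some self-informative limit has at most the same risk as the estimator. For real $\eta\ge1$, a randomised prior attains the factor $1+1/\lfloor\eta\rfloor$. For direct and mildly ill-posed operators this step function is optimal: on one compact set, along a sequence of noise levels, no posterior concentrates uniformly within a smaller multiple of the minimax risk. For $\eta<1$, none does so within any multiple.

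## 1 Introduction

### 1.1 The model and notation

Let $\lambda=(\lambda_j)_{j\ge1}$ be a known, bounded sequence of positive numbers, and let $\xi_1,\xi_2,\dots$ be independent standard normal variables. At noise level $n>0$ we observe

$$Y_j=\lambda_j\theta^\circ_j+n^{-1/2}\xi_j,\qquad j\ge1,$$

and wish to recover $\theta^\circ\in\ell^2$. The law of $Y$ is $\mathbb P^n_{\theta^\circ}$, with expectation $\mathbb E^n_{\theta^\circ}$. For fixed $n$ these laws are equivalent. The density of $\mathbb P^n_t$ with respect to $\mathbb P^n_0$ is

$$L^n_t(Y)=\exp\big(n\langle Y,\lambda t\rangle-\tfrac n2\|\lambda t\|^2\big).$$

Here $\|\cdot\|$ is the $\ell^2$ norm, $\lambda t=(\lambda_jt_j)_j$, and $\langle Y,\lambda t\rangle$ is the almost sure limit of the partial sums.

### 1.2 Iterated posteriors and their risk

For a prior $\Pi$ on $\ell^2$ and a real $\eta>0$, the $\eta$-posterior is

$$\Pi^{n,(\eta)}(dt\mid Y)\propto L^n_t(Y)^\eta\,\Pi(dt).$$

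We admit every prior whose normalising constant is almost surely finite, which is automatic for bounded support. An integer $\eta$ corresponds to $\eta$ applications of Bayes' rule to the same data. For $\eta<1$ one speaks of a tempered posterior. We measure performance by

$$\mathcal R^{(\eta)}_n(\Pi,\theta^\circ)=\mathbb E^n_{\theta^\circ}\int\|t-\theta^\circ\|^2\,\Pi^{n,(\eta)}(dt\mid Y).$$

This counts both the error of the posterior mean and the posterior spread. By Markov's inequality, any bound on it is a squared contraction rate.

### 1.3 Definitions and assumption

**DEFINITION 1.1** A *randomised prior* is a prior drawn at random, independently of $Y$. The posterior is computed from the realised prior, and $\mathbb E^n_{\theta^\circ}$ then also averages over the draw. Ordinary priors are a special case.

We write $\lfloor\eta\rfloor$ for the integer part and put $1/0=\infty$. The upper bounds need no further condition on $\lambda$. The lower bound uses the following one.

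**ASSUMPTION 1.1** For every integer $d$ and every $\varepsilon>0$, there are $d$ indices whose values $\lambda_j$ lie within a factor $1+\varepsilon$ of each other.

This holds whenever $\lambda_j\asymp j^{-b}$ with $b\ge0$, by the pigeonhole principle applied to $\log\lambda_j$ for $J\le j\le2J$. Direct and mildly ill-posed problems are therefore covered. Geometrically decaying $\lambda$ are not.

### 1.4 Main results

JOHANNES AND LOIZEAU, continuing BUNKE AND JOHANNES (2005) and JOHANNES ET AL. (2016), formulate Bayesian minimax optimality by comparing priors with each other, and they study the influence of $\eta$. For Gaussian sieve priors they find that iteration preserves the oracle rate and the minimax rate on ellipsoids. With a hierarchical prior depending on $\eta$, the self-informative limit $\eta\to\infty$ is a model selection estimator.

We address the general question behind this work: what can the best prior achieve at a given $\eta$, on an arbitrary compact set? Let $C(\eta)$ be the supremum, over compact sets and noise levels, of the ratio between the best maximal posterior risk and the minimax risk. Randomised priors are allowed. Under ASSUMPTION 1.1 we prove

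$$C(\eta)=1+\frac1{\lfloor\eta\rfloor}\qquad\text{for every }\eta>0.$$

This comprises three statements.

- **Whole iterations match every estimator.** For integer $\eta$, an ordinary prior attains the factor $1+1/\eta$ against any given estimator, at every point of the set (THEOREM 4.1). Minimax and adaptive rates therefore carry over without logarithmic loss, for any degree of ill-posedness.
- **A fraction of an iteration gains nothing in the worst case.** The factor $1+1/\lfloor\eta\rfloor$ is attained (THEOREM 4.2) and cannot be lowered (THEOREM 4.3). For instance $C(1.99)=2$, whereas $C(2)=3/2$.
- **Tempering can miss the minimax rate whatever the prior.** This happens on one fixed compact set for all $\eta<1$ (COROLLARY 4.2).

GHOSAL ET AL. (2000, Theorem 2.5) pass from a contracting posterior to an estimator, and our upper bounds go the other way. The complete class theory of WALD (1950) and the minimax Bayes estimators of RITOV ET AL. (2014) concern point estimators and do not control the spread. HOFFMANN ET AL. (2015) construct ordinary posteriors that are optimal for losses such as the supremum norm. RAY (2013) and KNAPIK AND SALOMOND (2018) give sufficient conditions on a given prior in inverse problems. For $\eta<1$, prior mass alone yields contraction in Rényi divergence (BHATTACHARYA ET AL., 2019). To our knowledge, the optimum over all priors has not previously been determined as a function of $\eta$.

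The results have limits. Our priors come from a fixed point argument and depend on $n$ and $\eta$. The set in the lower bound is built for the purpose. We do not know whether randomisation is needed for non-integer $\eta>1$.

## 2 Frequentist inference

The risk of an estimator $\widetilde\theta$ and the minimax risk over $\Theta\subset\ell^2$ are

$$\mathcal R_n(\widetilde\theta,\theta^\circ)=\mathbb E^n_{\theta^\circ}\|\widetilde\theta-\theta^\circ\|^2,\qquad \mathcal R^\star_n(\Theta)=\inf_{\widetilde\theta}\sup_{\theta^\circ\in\Theta}\mathcal R_n(\widetilde\theta,\theta^\circ).$$

Since noise can be added to the data, $\mathcal R_n^\star(\Theta)$ is non-increasing in $n$. An oracle inequality is a bound $\mathcal R_n(\widetilde\theta,\theta^\circ)\le\Phi_n(\theta^\circ)$ that varies with $\theta^\circ$. We compare whole risk functions, which treats oracle and minimax optimality together.

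## 3 Bayesian inference

### 3.1 Minimax optimality

Define

$$\mathcal R^{\star,(\eta)}_n(\Theta)=\inf_\Pi\sup_{\theta^\circ\in\Theta}\mathcal R^{(\eta)}_n(\Pi,\theta^\circ),$$

where $\Pi$ ranges over randomised priors on $\ell^2$, not necessarily supported on $\Theta$. Jensen's inequality gives $\mathcal R^{\star,(\eta)}_n(\Theta)\ge\mathcal R^\star_n(\Theta)$.

### 3.2 Averages of posterior draws

For a prior $\pi$ with bounded support, let $\widehat\theta_\pi$ be the mean of its ordinary posterior. Let $V_\pi$ be the posterior expectation of $\|t-\widehat\theta_\pi\|^2$. The average of $k$ independent posterior draws has risk

$$r_k(\pi,\theta^\circ)=\mathbb E^n_{\theta^\circ}\big[\|\widehat\theta_\pi-\theta^\circ\|^2+V_\pi/k\big].$$

**PROPOSITION 3.1** Let $\Theta$ be compact, $\widetilde\theta$ an estimator and $k\in\{1,2,\dots,\infty\}$. There is a prior $\pi$ on $\Theta$ such that

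$$r_k(\pi,\theta^\circ)\le(1+1/k)\,\mathcal R_n(\widetilde\theta,\theta^\circ)\qquad\text{for all }\theta^\circ\in\Theta.$$

On average over $\theta^\circ\sim\pi$ the inequality holds for every $\pi$. For $k=1$ this is the factor two familiar from COVER AND HART (1967). A fixed point turns the average statement into a pointwise one, an idea that MÜLLER AND NORETS (2016) used for the coverage of credible sets. The case $k=\infty$ is a version of Wald's theorem.

## 4 Iterative procedure

### 4.1 Whole iterations and the self-informative limit

For $s>0$ and an integer $k$, let $\pi_{k,s}$ be the law of $\bar t=(t_1+\dots+t_k)/k$ under the probability measure proportional to

$$\exp\Big(-\frac s2\sum_{i=1}^k\|\lambda(t_i-\bar t)\|^2\Big)\,\pi(dt_1)\cdots\pi(dt_k).$$

We shall see that $k$ iterations started from $\pi_{k,n}$ produce exactly the law of the average of $k$ draws from the posterior of $\pi$. Replicated variables are a known device for representing powers of a posterior (DOUCET ET AL., 2002).

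**THEOREM 4.1** Let $\Theta\subset\ell^2$ be compact, $n>0$ and $\widetilde\theta$ any estimator.

(i) For every integer $\eta\ge1$ there is a non-random prior $\Pi$ on the closed convex hull of $\Theta$ such that

$$\mathcal R^{(\eta)}_n(\Pi,\theta^\circ)\le(1+1/\eta)\,\mathcal R_n(\widetilde\theta,\theta^\circ)\qquad\text{for all }\theta^\circ\in\Theta.$$

(ii) There is a prior $\pi$ on $\Theta$ with $\mathcal R_n(\widehat\theta_\pi,\cdot)\le\mathcal R_n(\widetilde\theta,\cdot)$ on $\Theta$. As $\eta\to\infty$ through the integers, the $\eta$-posterior of $\pi_{\eta,n}$ converges weakly to the point mass at $\widehat\theta_\pi$, almost surely.

Markov's inequality gives the consequence for contraction.

**COROLLARY 4.1** Suppose that some estimators have risk at most $\Phi_n(\theta^\circ)>0$ on compact sets $\Theta_n$. For any positive integers $\eta_n$ there are non-random priors $\Pi_n$ such that, whenever $c_n\to\infty$,

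$$\lim_{n\to\infty}\inf_{\theta^\circ\in\Theta_n}\mathbb E^n_{\theta^\circ}\Big[\Pi_n^{n,(\eta_n)}\big(\|t-\theta^\circ\|^2\le c_n\Phi_n(\theta^\circ)\mid Y\big)\Big]=1.$$

Suppose that an estimator uses only $Y_1,\dots,Y_G$ and vanishes beyond coordinate $G$, as those of JOHANNES AND LOIZEAU do. Then the risk bounds hold on a whole ball of $\ell^2$, of any prescribed radius. Indeed, one applies the theorem to the corresponding ball of $\mathbb R^G$, and the remaining coordinates add $\sum_{j>G}(\theta_j^\circ)^2$ to both risks.

If $\lambda\in\ell^2$, the limit in (ii) again minimises a penalised contrast. In this case $\lambda Y\in\ell^2$ almost surely, and the posterior minimises $\mathrm{KL}(\mu\|\pi)-\int\log L^n_s\,\mu(ds)$. Hence $\widehat\theta_\pi$ minimises $\|\lambda t\|^2-2\langle Y,\lambda t\rangle+\mathrm{pen}(t)$, where

$$\mathrm{pen}(t)=\inf\Big\{\tfrac2n\mathrm{KL}(\mu\|\pi)+\int\|\lambda(s-t)\|^2\mu(ds):\ \mu\text{ has mean }t\Big\}.$$

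In finite dimension, the representation of posterior means by penalised least squares is due to GRIBONVAL (2011).

### 4.2 Real iteration parameters

**THEOREM 4.2** Let $\Theta$ be compact, $\eta>0$ real and $k\ge1$ an integer. Put $n'=n\min(1,\eta/k)$. For every estimator $\widetilde\theta$ at noise level $n'$ there is a randomised prior $\Pi$ such that

$$\mathcal R^{(\eta)}_n(\Pi,\theta^\circ)\le(1+1/k)\,\mathcal R_{n'}(\widetilde\theta,\theta^\circ)\qquad\text{for all }\theta^\circ\in\Theta.$$

In particular, for $\eta\ge1$ the factor $1+1/\lfloor\eta\rfloor$ is attained with $n'=n$.

In the direct model, randomisation can be avoided at the cost of a constant factor in the noise level.

**PROPOSITION 4.1** Let $\lambda\equiv1$, let $\Theta$ be compact and $\eta>0$, and put $n'=(\eta/\lceil\eta\rceil)^2n$. For every estimator $\widetilde\theta$ at level $n'$, some non-random prior satisfies $\mathcal R^{(\eta)}_n(\Pi,\cdot)\le2\,\mathcal R_{n'}(\widetilde\theta,\cdot)$ on $\Theta$.

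Thus a rate satisfying $\mathcal R^\star_{n/2}(\Theta)=O(\mathcal R^\star_n(\Theta))$ is attained at every fixed $\eta>0$, by randomised priors in general and by ordinary priors in the direct model.

### 4.3 Optimality of the step function

**THEOREM 4.3** Under ASSUMPTION 1.1 there is a compact set $\Theta\subset\ell^2$ with the following property. For every $\eta>0$ and every real $c<1+1/\lfloor\eta\rfloor$ there is $\varepsilon\in(0,1)$ such that

$$\liminf_{n\to\infty}\ \sup_\Pi\ \inf_{\theta^\circ\in\Theta}\ \mathbb E^n_{\theta^\circ}\Big[\Pi^{n,(\eta)}\big(\|t-\theta^\circ\|^2\le c\,\mathcal R^\star_{(1-\varepsilon)n}(\Theta)\mid Y\big)\Big]=0.$$

Here $n$ runs through the integers and $\Pi$ through all randomised priors on $\ell^2$.

So almost all the posterior mass misses the ball, even when the competing estimator is denied a fixed proportion of the data.

**COROLLARY 4.2** Under ASSUMPTION 1.1, for this set $\Theta$ and every $\eta>0$,

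$$C(\eta)=\limsup_{n\to\infty}\frac{\mathcal R^{\star,(\eta)}_n(\Theta)}{\mathcal R^\star_n(\Theta)}=1+\frac1{\lfloor\eta\rfloor}.$$

For integer $\eta$ the same holds with non-random priors only. For $\eta<1$ there is a sequence $c_n\to\infty$ such that no sequence of priors has $\eta$-posteriors concentrating, uniformly on $\Theta$, within squared distance $c_n\mathcal R^\star_n(\Theta)$ of the truth.

The upper bounds are THEOREMS 4.1 and 4.2. The lower bound follows from THEOREM 4.3 by Markov's inequality, and the last assertion by a diagonal choice of $c_n$.

The idea behind THEOREM 4.3 is the following. The signal occupies one of many blocks. It consists of one large coordinate and many groups, each containing a unit spike at an unknown place. The number of blocks is so close to the limit of identifiability that the groups must be weighed essentially as the likelihood ratio weighs them, as in mismatched decoding (MERHAV ET AL., 1994).

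An estimator can use the groups to find the block and then estimate them by zero. A posterior can use them only by placing spikes in them. These spikes must have total height one, and each must have height at least $1/\eta$. There are then at most $\lfloor\eta\rfloor$ of them, which adds a squared error of about $1/\lfloor\eta\rfloor$ per group.

## A Proof for PROPOSITION 3.1

**LEMMA A.1** (FAN, 1972) Let $\mathcal P$ be a non-empty compact convex subset of a Hausdorff topological vector space, and let $f:\mathcal P\times\mathcal P\to\mathbb R$. Suppose that for all $\mu,\pi$ the map $f(\cdot,\pi)$ is concave, $f(\mu,\cdot)$ is lower semicontinuous and $f(\pi,\pi)\le0$. Then some $\pi$ satisfies $f(\mu,\pi)\le0$ for all $\mu$.

Projecting $\widetilde\theta$ onto the closed convex hull of $\Theta$ does not increase its risk on $\Theta$, so we may take it bounded. Let $\mathcal P$ be the set of priors on $\Theta$, with the weak topology, and put

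$$f(\mu,\pi)=\int\big[r_k(\pi,\theta)-(1+1/k)\mathcal R_n(\widetilde\theta,\theta)\big]\mu(d\theta).$$

This is affine in $\mu$. When $\theta\sim\pi$, both $\|\widehat\theta_\pi-\theta\|^2$ and $V_\pi$ have expectation equal to the Bayes risk. The Bayes risk is at most $\int\mathcal R_n(\widetilde\theta,\theta)\pi(d\theta)$, so $f(\pi,\pi)\le0$.

It remains to check continuity in $\pi$. Pinsker's inequality gives $\|L^n_t-L^n_s\|_{L^1(\mathbb P_0^n)}\le\sqrt n\|\lambda(t-s)\|$. Hence $L_t^n$, $tL_t^n$ and $\|t\|^2L_t^n$ are continuous functions of $t\in\Theta$ with values in scalar or $\ell^2$-valued $L^1(\mathbb P^n_0)$. As $\Theta$ is compact, their integrals converge in $L^1$ whenever $\pi_i\to\pi$ weakly.

The denominator $\int L_t^n\pi(dt)$ is almost surely positive. So $\widehat\theta_{\pi_i}\to\widehat\theta_\pi$ and $V_{\pi_i}\to V_\pi$ in probability, under $\mathbb P_0^n$ and hence under every $\mathbb P^n_\theta$. These variables are uniformly bounded, and dominated convergence shows that $f(\mu,\cdot)$ is continuous. Apply LEMMA A.1 and take $\mu=\delta_{\theta^\circ}$. ∎

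## B Proofs of the upper bounds

### B.1 Proof for THEOREM 4.1

For $\delta>0$, expanding the squares gives

$$\prod_{i=1}^k(L^n_{t_i})^\delta=(L^n_{\bar t})^{k\delta}\exp\Big(-\frac{\delta n}2\sum_{i=1}^k\|\lambda(t_i-\bar t)\|^2\Big).\tag{B.1}$$

Hence the $k\delta$-posterior of $\pi_{k,\delta n}$ is the law of the average of $k$ independent draws from the $\delta$-posterior of $\pi$. With $\delta=1$ we obtain

$$\mathcal R_n^{(k)}(\pi_{k,n},\theta^\circ)=r_k(\pi,\theta^\circ).$$

Part (i) follows from PROPOSITION 3.1 with $k=\eta$. For (ii), use the proposition with $k=\infty$. The $\eta$-posterior of $\pi_{\eta,n}$ has mean $\widehat\theta_\pi$ and spread $V_\pi/\eta$, which tends to zero. ∎

### B.2 Proof for THEOREM 4.2

Let $\Pi_0$ be the prior given by THEOREM 4.1 (i) for $k$ iterations at level $n'$. If $\eta=k$, take $\Pi=\Pi_0$.

*The case $\eta>k$.* Here $n'=n$. We use the invariance of stable Poisson weights under tilting (BOLTHAUSEN AND SZNITMAN, 1998; compare LI AND EL GAMAL, 2018). Let $(\Gamma_i,T_i)$ be a Poisson process on $(0,\infty)\times\ell^2$ with intensity $dx\otimes\Pi_0$, and set

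$$\Pi\propto\sum_i\Gamma_i^{-\eta/k}\delta_{T_i}.$$

The sum is finite because $\eta/k>1$. Fix $Y$ and write $w(t)=L^n_t(Y)^k$. The $\eta$-posterior gives $T_i$ a weight proportional to $(\Gamma_i/w(T_i))^{-\eta/k}$.

By the mapping theorem, the points $(\Gamma_i/w(T_i),T_i)$ form a Poisson process with intensity $dx\otimes w(t)\Pi_0(dt)$. Ordered by their first coordinates, these points have second coordinates that are independent draws from $\Pi_0^{n,(k)}(\cdot\mid Y)$, independent of the first coordinates. The weights are therefore summable, and the $\eta$-posterior averaged over the randomisation equals $\Pi_0^{n,(k)}(\cdot\mid Y)$. The two risks coincide.

*The case $\eta<k$.* Now $kn'=\eta n$. Let $\xi'$ be an independent copy of $\xi$ and put $\sigma^2=1/n'-1/n$. Then $Y'=Y+\sigma\xi'$ is an observation at level $n'$, and

$$L_t^{n'}(Y')^k=L^n_t(Y)^\eta\,e^{\eta n\sigma\langle\xi',\lambda t\rangle}.$$

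Take $\Pi(dt)\propto e^{\eta n\sigma\langle\xi',\lambda t\rangle}\Pi_0(dt)$, which can be normalised since $\Pi_0$ has bounded support. Its $\eta$-posterior is $\Pi_0^{n',(k)}(\cdot\mid Y')$, and again the risks coincide. ∎

### B.3 Proof for PROPOSITION 4.1

Put $k=\lceil\eta\rceil$ and $\delta=\eta/k\le1$. Let $\pi$ be given by PROPOSITION 3.1 for a single draw at level $n'=\delta^2n$. Under $\theta^\circ$, its $\delta$-posterior at level $n$ has $\pi$-density proportional to

$$\exp\Big(\sqrt{n'}\langle\xi,t\rangle-\tfrac{n'}2\|t-\theta^\circ\|^2\Big)\cdot\exp\Big(-\tfrac{(\delta-\delta^2)n}2\|t-\theta^\circ\|^2\Big).$$

The first factor gives the ordinary posterior at level $n'$. The second is non-increasing in $\|t-\theta^\circ\|^2$, so by Chebyshev's association inequality it cannot increase the mean of this quantity. Thus $\mathcal R_n^{(\delta)}(\pi,\theta^\circ)\le2\mathcal R_{n'}(\widetilde\theta,\theta^\circ)$. By (B.1) and convexity of the loss, $\Pi=\pi_{k,\delta n}$ satisfies the claim. ∎

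## C Proof for THEOREM 4.3

### C.1 A quantisation lemma

A positive power of the Laplace transform of a non-degenerate categorical law is again a Laplace transform only for integer exponents; see JØRGENSEN (1987) for such index sets. We need a version for random measures. Write $e_1,\dots,e_K$ for the canonical basis of $\mathbb R^K$.

**LEMMA C.1** Let $K\ge2$, $\eta>0$ and $0<m\le1$, and let $q_1,\dots,q_K$ be positive with sum one. Let $\sigma_N$ be random probability measures on $\mathbb R^K$, and put $\ell_N(y)=\int e^{\eta\langle y,t\rangle}\sigma_N(dt)$. Suppose that

$$\mathbb E[\ell_N(y)^m]\to\Big(\sum_iq_ie^{y_i}\Big)^{m\eta}\qquad\text{for every }y\in\mathbb R^K.$$

Then $\eta\ge1$ and $\liminf_N\mathbb E\int\|t\|^2\sigma_N(dt)\ge1/\lfloor\eta\rfloor$.

*Proof.* Jensen's inequality gives $\ell_N(y)\le\ell_N(y/m)^m$, whence

$$\limsup_N\mathbb E\,\ell_N(y)\le e^{\eta\max_iy_i}.\tag{C.1}$$

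The mean measures are therefore tight, and so are the laws of the $\sigma_N$. Pass to a subsequence realising the lower limit along which $\sigma_N$ converges in law to some $\sigma$. Define $\ell$ from $\sigma$ as $\ell_N$ is defined from $\sigma_N$, and let $\bar\sigma$ be the mean measure of $\sigma$.

By (C.1), each exponential moment of the mean measures is eventually bounded. The contribution of $\{\|t\|>R\}$ to $\ell_N(y)$ is thus uniformly small in $L^1$ for large $R$. Since $m\le1$, it follows that

$$\mathbb E[\ell(y)^m]=\Big(\sum_iq_ie^{y_i}\Big)^{m\eta},\qquad \int e^{\eta\langle y,t\rangle}\bar\sigma(dt)\le e^{\eta\max_iy_i}.$$

Applying the inequality to large multiples of $y$ shows that $\langle y,t\rangle\le\max_iy_i$ on the support of $\bar\sigma$. This support therefore lies in the simplex $\{t_i\ge0,\ \sum_it_i=1\}$.

Fix $i$. The function $h(v)=\ell(-ve_i)$ is non-increasing on $[0,\infty)$ with values in $[0,1]$. On $(0,1]$ the derivative of $z^m$ is at least $m$, so $m(h(v)-h(\infty))\le h(v)^m-h(\infty)^m$. Taking expectations,

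$$m\int_{\{t_i>0\}}e^{-\eta vt_i}\,\bar\sigma(dt)\le(1-q_i+q_ie^{-v})^{m\eta}-(1-q_i)^{m\eta}=O(e^{-v}).$$

Letting $v\to\infty$ yields $\bar\sigma(0<t_i<1/\eta)=0$.

For $\bar\sigma$-almost every $t$, the non-zero coordinates are thus at least $1/\eta$ and sum to one. Hence $\eta\ge1$, and there are at most $\lfloor\eta\rfloor$ such coordinates. The Cauchy–Schwarz inequality gives $\|t\|^2\ge1/\lfloor\eta\rfloor$, and lower semicontinuity of the second moment concludes. ∎

### C.2 A finite problem

**DEFINITION C.1** Fix integers $K\ge2$, $A\ge3$ and $N\ge1$. For $\tau>0$, the mixture $P_\tau=K^{-1}\sum_i\mathcal N(\tau e_i,I_K)$ has log-density

$$g_\tau(x)=\log\Big(K^{-1}\sum_ie^{\tau x_i}\Big)-\tau^2/2$$

with respect to the standard normal law. Put $\kappa_\tau=\int g_\tau\,dP_\tau\ge0$, and write $P,g,\kappa$ for $P_1,g_1,\kappa_1$. From now on,

$$a=\sqrt{AN},\qquad\tau^2=1-A^{-2},\qquad I=\tau^2A/2+\kappa_\tau,\qquad M=\lceil e^{N(I-2/A)}\rceil.$$

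Let $d=M(1+NK)$. Split $t\in\mathbb R^d$ into $M$ blocks $t_u=(t_{u,0},t_u')$, where $t'_u=(t_{u,1},\dots,t_{u,N})\in(\mathbb R^K)^N$. Let $T$ be the set of vectors that vanish outside one block $u$ and equal $(a,e_{w_1},\dots,e_{w_N})$ on it, for some $w\in\{1,\dots,K\}^N$.

An *$\eta$-kernel* is a family of probability measures $Q_x(dt)\propto e^{\eta\langle x,t\rangle}\nu(dt)$, where $\nu\neq0$ has an everywhere finite Laplace transform. The letter $Z$ denotes a standard normal vector.

**PROPOSITION C.1**

(i) There is a bounded map $\widehat x$ such that, for a constant $C_{K,A}$ independent of $N$,

$$r:=\max_{x\in T\cup\{0\}}\mathbb E\|\widehat x(\tau x+Z)-x\|^2\le N+C_{K,A}.$$

(ii) Let $\eta>0$ and $1\le c<1+1/\lfloor\eta\rfloor$. There are $K$ and $A$ such that, for all large $N$ and every $\eta$-kernel $Q$,

$$\mathbb P\big(\|t-x\|^2\le cN\big)\le5N^{-1/4}.$$

Here $x$ is uniform on $T$, $X=x+Z$ and $t\sim Q_X$.

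### C.3 Proof of PROPOSITION C.1 (i)

For $X=\tau x+Z$, put

$$S_u=\tau aX_{u,0}-\tau^2a^2/2+\sum_{j=1}^Ng_\tau(X_{u,j}).$$

Set $\widehat x_{u,0}=a$ if $S_u\ge N(I-1/A)$, and set all other coordinates to zero. The loss is at most $N$ plus $a^2$ times the number of wrongly classified blocks.

On the occupied block, $S_u$ has mean $NI$ and variance $O(N)$, whatever $w$ is. By Chebyshev's inequality this block is missed with probability $O(1/N)$. On an empty block $\mathbb Ee^{S_u}=1$, so the expected number of false detections is at most $Me^{-N(I-1/A)}\le2e^{-N/A}$. Since $a^2=AN$, both kinds of error contribute a bounded amount. ∎

### C.4 Proof of PROPOSITION C.1 (ii)

Choose $K$ such that

$$\gamma:=\big(\sqrt{c-1}+4/\sqrt K\big)^2<1/\lfloor\eta\rfloor.$$

Suppose that no $A$ works. For each $A$ we can then pick $N\ge e^A$ and a kernel for which the probability exceeds $5p$, where $p=N^{-1/4}$. All limits below are taken as $A\to\infty$ along this sequence, with $K,c,\eta$ fixed. Note that $a^2\le N\log N$. Since $\kappa_\tau\to\kappa$, we also have

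$$\log M\ge a^2/2+N\kappa-o(N).\tag{C.2}$$

**Step 1: accurate draws have small norm on the groups.** For large $A$, the event $\|t-x\|^2\le cN$ implies $\|t\|\le2a$. Restricting $\nu$ to this ball does not decrease the probability of the event, so we assume that $\|t\|\le2a$ always.

Let $u$ be the occupied block, and put $q_i(z)=e^{z_i}/\sum_le^{z_l}$ for $z\in\mathbb R^K$. Given $(u,X,t)$, the $w_j$ are independent with laws $q(X_{u,j})$. Hence $\langle t_u',x_u'\rangle$ has conditional variance at most $\|t_u'\|^2$ and conditional mean at most

$$\|t'_u\|\Big(\sum_j\|q(X_{u,j})\|^2\Big)^{1/2}.$$

The terms of this sum are independent and bounded by one. Their mean is $\mathbb E\,q_1(e_1+Z)\le e\,\mathbb E\,q_1(Z)=e/K$. Two applications of Chebyshev's inequality give

$$\langle t_u',x_u'\rangle\le\|t'_u\|\big(\sqrt{3N/K}+N^{1/4}\big)\le2\|t'_u\|\sqrt{N/K}$$

outside an event of probability $O(N^{-1/2})$. Since $\|x_u'\|^2=N$, this inequality and $\|t-x\|^2\le cN$ together imply $\|t_u'\|^2\le\gamma N$. Therefore $\mathbb P(t_u\in B)\ge4p$, where

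$$B=\big\{(t_0,t'):\ |t_0-a|\le\sqrt{cN},\ \|t'\|^2\le\gamma N\big\}.$$

**Step 2: reduction to one block.** Fix an index $u$ and the noise outside block $u$. The law of $t_u$, as a function of $X_u$, is an $\eta$-kernel. Consider two laws for $X_u$:

$$\mathbb P_1=\mathcal N(a,1)\otimes P^{\otimes N},\qquad \mathbb P_0=\mathcal N(0,I_{1+NK}).$$

Let $\alpha$ be the probability of $t_u\in B$ under $\mathbb P_1$, and $\delta$ the probability of $\|t_u\|>1$ under $\mathbb P_0$.

Average over a uniform $u$ and the outside noise. Step 1 gives $\mathbb E\alpha\ge4p$. At most $4a^2$ blocks of $t$ have norm above one, so $\mathbb E\delta\le4a^2/M$. Some realisation therefore satisfies $\alpha-pM\delta/(4a^2)\ge3p$. Denote its kernel and its measure again by $Q$ and $\nu$. We have

$$\mathbb E_1Q_X(B)\ge3p,\qquad\mathbb E_0Q_X(\|t\|>1)\le4a^2/(pM).\tag{C.3}$$

Both $B$ and the unit ball have positive $\nu$-measure, and they are disjoint for large $A$. Normalise $\nu$ so that the unit ball has mass one, and define

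$$F_1(x)=\int_Be^{\eta\langle x,t\rangle}\nu(dt),\qquad F_0(x)=\int_{\|t\|\le1}e^{\eta\langle x,t\rangle}\nu(dt),\qquad\phi(x')=\eta^{-1}\log F_1(a,x').$$

The function $\phi$ is $\sqrt{\gamma N}$-Lipschitz, and for $x=(x_0,x')$,

$$\big|\eta^{-1}\log F_0(x)\big|\le\|x\|,\qquad\big|\eta^{-1}\log F_1(x)-\phi(x')-a(x_0-a)\big|\le\sqrt{cN}\,|x_0-a|.\tag{C.4}$$

Let $G(x')=\sum_jg(x_j)$ be the log-likelihood ratio of the groups, and put $W=e^{\phi-G+N\kappa}$. The next two steps bound $W$ from below and from above.

**Step 3: the lower bound on $W$.** By (C.3), with $\mathbb P_1$-probability at least $2p$ we have $Q_X(B)\ge p$, and hence $F_1(X)\ge pF_0(X)$. By Chebyshev's inequality, outside an event of probability $o(p)$,

$$|X_0-a|\le N^{1/5},\qquad\|X'\|^2\le(K+2)N,\qquad G(X')\le N\kappa+N^{3/4}.$$

On the intersection of these events, (C.4) gives

$$\phi(X')\ge\eta^{-1}\log p-\|X\|-2aN^{1/5}\ge-N^{3/4}.$$

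Consequently

$$P^{\otimes N}\big(W\ge e^{-2N^{3/4}}\big)\ge p.\tag{C.5}$$

The Lipschitz property also gives $\phi(0)\ge-C_0N$ for a constant $C_0$.

**Step 4: the upper bound on $W$.** If $F_1(x)\ge F_0(x)$, then $Q_x(\|t\|>1)\ge1/2$. So (C.2) and (C.3) yield

$$\mathbb P_0(F_1\ge F_0)\le\exp\big(-a^2/2-N\kappa+o(N)\big).\tag{C.6}$$

Fix constants $R,R'>0$. For $\|x'\|\le R\sqrt N$, put $y=\min(\phi(x'),R'N)$, so that $|y|=O(N)$. Let $x_0$ range over the interval of length one with left endpoint

$$a+(NA^{-1/4}-y)/a.$$

Then $|x_0-a|=O(\sqrt{N/A})$, and (C.4) gives

$$\eta^{-1}\log F_1(x)\ge NA^{-1/4}-O(NA^{-1/2})\ge\|x\|\ge\eta^{-1}\log F_0(x).$$

The interval has standard normal measure at least $\exp(-a^2/2+y-o(N))$, uniformly in $x'$. Integrating over $x'$ and comparing with (C.6), we find

$$\mathbb E_0\Big[e^{\min(\phi(X'),R'N)}\mathbb 1_{\{\|X'\|\le R\sqrt N\}}\Big]\le e^{-N\kappa+o(N)}.\tag{C.7}$$

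We now remove the two truncations. First take $R=2\sqrt K$ and $R'=1$. The ball then has probability at least $3/4$, so (C.7) forces $\phi\le N$ somewhere on it. Thus $\phi(0)\le C_1N$ for a constant $C_1$.

For any $R$, the choice $R'=C_1+\sqrt\gamma R$ now makes the minimum in (C.7) inactive. Moreover $\phi(x')\le(C_1+2\gamma)N+\|x'\|^2/8$, and $\mathbb E_0e^{\|X'\|^2/4}=2^{NK/2}$. The complement of the ball therefore contributes at most

$$e^{(C_1+2\gamma)N}\,2^{NK/2}\,e^{-R^2N/8}$$

to $\mathbb E_0e^{\phi(X')}$. This is below $e^{-N\kappa}$ for a large fixed $R$. Since $e^G$ is the density of $P^{\otimes N}$ with respect to the standard normal law,

$$\int W\,dP^{\otimes N}=e^{N\kappa}\,\mathbb E_0e^{\phi(X')}\le e^{o(N)}.\tag{C.8}$$

**Step 5: reduction to one group.** Put $\beta=\min(\eta,1/2)$, $m=\beta/\eta\le1$ and $f=W^\beta/\int W^\beta dP^{\otimes N}$. Because $2\beta\le1$, Jensen's inequality with (C.5) and (C.8) gives

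$$\mathrm{KL}\big(fP^{\otimes N}\,\|\,P^{\otimes N}\big)\le\log\int f^2\,dP^{\otimes N}=o(N).$$

Draw $X'\sim fP^{\otimes N}$, then $t$ from $Q_{(a,X')}$ conditioned on $B$, and independently a uniform $J\in\{1,\dots,N\}$. The definition of $B$ gives

$$\mathbb E\|t_J\|^2\le\gamma.\tag{C.9}$$

Relative entropy with respect to a product measure is superadditive over the coordinates, and it is convex. Hence the law of $X_J$ has relative entropy $o(1)$ with respect to $P$. By Pinsker's inequality it converges to $P$ in total variation.

Write $\omega=(J,(X_j)_{j\ne J})$. As a function of $x=X_J$, the quantity $F_1(a,X')$ has the form

$$F_\omega(x)=\int_{\mathbb R^K}e^{\eta\langle x,s\rangle}\nu_\omega(ds).$$

Given $(\omega,x)$, the law of $t_J$ is $\sigma_{\omega,x}(ds)=e^{\eta\langle x,s\rangle}\nu_\omega(ds)/F_\omega(x)$. By the definition of $f$, the joint law of $(\omega,X_J)$ is

$$F_\omega(x)^m\,\mu(d\omega)\,e^{-\beta g(x)}P(dx)$$

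for some measure $\mu$. Put $H_N(x)=\int F_\omega(x)^m\mu(d\omega)$. We have just shown that $H_Ne^{-\beta g}\to1$ in $L^1(P)$.

Each $F_\omega^m$ is log-convex, so $H_N$ is convex. Being finite almost everywhere, it is finite everywhere. Along a subsequence, $H_N\to e^{\beta g}$ almost everywhere. Convex functions that converge on a dense set converge everywhere, so this holds at every point.

Fix $x\in\mathbb R^K$. For every $y$,

$$\mathbb E\Big[\Big(\int e^{\eta\langle y,s\rangle}\sigma_{\omega,x}(ds)\Big)^m\,\Big|\,X_J=x\Big]=\frac{H_N(x+y)}{H_N(x)}\longrightarrow\Big(\sum_iq_i(x)e^{y_i}\Big)^{m\eta}.$$

If $\eta<1$, this contradicts LEMMA C.1. If $\eta\ge1$, the lemma gives $\liminf\mathbb E[\|t_J\|^2\mid X_J=x]\ge1/\lfloor\eta\rfloor$ for every $x$. Multiply by $H_N(x)e^{-\beta g(x)}$, integrate against $P$, and use Fatou's lemma with (C.9). We obtain $\gamma\ge1/\lfloor\eta\rfloor$, which contradicts the choice of $K$. ∎

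### C.5 Proof of the final statement

**Construction of the set.** Enumerate all triples of DEFINITION C.1 as $(K_l,A_l,N_l)$, $l\ge1$, and index the associated objects by $l$. By ASSUMPTION 1.1 there are sets $J_l$ of $d_l$ indices and numbers $\bar\lambda_l>0$ with

$$\bar\lambda_l\le\lambda_j\le(1+1/N_l)\bar\lambda_l,\qquad j\in J_l.$$

Identify $\mathbb R^{d_l}$ with $\mathbb R^{J_l}$. For integers $n_l$ to be chosen, define $\iota_l(x)\in\ell^2$ to have coordinates $x_j/(\sqrt{n_l}\lambda_j)$ on $J_l$ and zero elsewhere. Put

$$\Theta_l=\iota_l(T_l),\qquad\Theta=\{0\}\cup\bigcup_l\Theta_l,\qquad v_l=1/(n_l\bar\lambda_l^2).$$

At noise level $\tau_l^2n_l$ and under $\iota_l(x)$, the vector $(\tau_l\sqrt{n_l}\,Y_j)_{j\in J_l}$ is distributed as $\tau_lx+Z$. PROPOSITION C.1 (i) thus provides a bounded estimator $\widetilde\theta_l$ with risk at most $r_lv_l$ on $\Theta_l\cup\{0\}$.

We choose $n_l>n_{l-1}$ recursively. The set $D=\bigcup_{i<l}\Theta_i$ is finite and does not contain $0$. Take $\rho\in(0,1]$ such that distinct points of $D\cup\{0\}$ are at least $4\rho$ apart. Select the point of $D\cup\{0\}$ nearest to $(Y_j/\lambda_j)$ on the finitely many coordinates in $\bigcup_{i<l}J_i$. Return it if it lies in $D$, and return $\widetilde\theta_l$ otherwise.

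The selected point is $\theta^\circ$ when $\theta^\circ\in D$, and it is $0$ when $\|\theta^\circ\|\le\rho$, except with probability exponentially small in $n_l$. The losses involved are bounded uniformly in $n_l$. We may therefore take $n_l$ so large that:

- selection errors add at most $v_l/2$ to the risk;
- $\Theta_l$ lies in the centred ball of radius $\min(\rho,1/l,\rho_1,\dots,\rho_{l-1})$.

The risk of $\widetilde\theta_l$ is continuous in $\theta^\circ$. We then choose $\rho_l\in(0,\rho]$ such that this risk is at most $(r_l+1/2)v_l$ on the centred ball of radius $\rho_l$. All later sets will lie in that ball.

The set $\Theta$ is compact, since it consists of $0$ and of finite sets shrinking to $0$. By construction,

$$\mathcal R^\star_{\tau_l^2n_l}(\Theta)\le(r_l+1)v_l\qquad\text{for every }l.\tag{C.10}$$

**The bound for all priors.** Given $\eta$ and $c$, choose $c'$ with $\max(c,1)<c'<1+1/\lfloor\eta\rfloor$. Take $K$ and $A$ from PROPOSITION C.1 (ii) applied to $c'$, and put $\varepsilon=A^{-2}$. Consider the indices $l$ with $(K_l,A_l)=(K,A)$, along which $N_l\to\infty$.

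Let $\Pi$ be a randomised prior, $n=n_l$ and $\theta^\circ=\iota_l(x)$ with $x\in T_l$. Condition on the realised prior and on $(Y_j)_{j\notin J_l}$. These are independent of $X=(\sqrt nY_j)_{j\in J_l}=x+Z$, and their law does not depend on $x$.

The $\eta$-posterior of $\tilde t=(\sqrt n\lambda_jt_j)_{j\in J_l}$ is then proportional to $e^{\eta\langle X,\tilde t\rangle}\nu(d\tilde t)$ for some measure $\nu$. Its Laplace transform is finite almost everywhere, hence everywhere by convexity. So this is an $\eta$-kernel.

By (C.10) and PROPOSITION C.1 (i), for large $l$ the event $\|t-\theta^\circ\|^2\le c\,\mathcal R^\star_{(1-\varepsilon)n}(\Theta)$ implies

$$\|\tilde t-x\|^2\le \max(c,1)\,(1+1/N_l)^2(N_l+C_{K,A}+1)\le c'N_l.$$

By PROPOSITION C.1 (ii), the expected posterior probability of this event, averaged over $\theta^\circ\in\Theta_l$, is at most $5N_l^{-1/4}$. The bound does not depend on $\Pi$ and tends to zero. ∎

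## References

BHATTACHARYA, A., PATI, D., and YANG, Y. (2019). Bayesian fractional posteriors. *Annals of Statistics*, 47:39–66.

BOLTHAUSEN, E. and SZNITMAN, A.-S. (1998). On Ruelle's probability cascades and an abstract cavity method. *Communications in Mathematical Physics*, 197:247–276.

BUNKE, O. and JOHANNES, J. (2005). Selfinformative limits of Bayes estimates and generalized maximum likelihood. *Statistics*, 39:483–502.

COVER, T. M. and HART, P. E. (1967). Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 13:21–27.

DOUCET, A., GODSILL, S. J., and ROBERT, C. P. (2002). Marginal maximum a posteriori estimation using Markov chain Monte Carlo. *Statistics and Computing*, 12:77–84.

FAN, K. (1972). A minimax inequality and applications. In *Inequalities III*, 103–113. Academic Press.

GHOSAL, S., GHOSH, J. K., and VAN DER VAART, A. W. (2000). Convergence rates of posterior distributions. *Annals of Statistics*, 28:500–531.

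GRIBONVAL, R. (2011). Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Transactions on Signal Processing*, 59:2405–2410.

HOFFMANN, M., ROUSSEAU, J., and SCHMIDT-HIEBER, J. (2015). On adaptive posterior concentration rates. *Annals of Statistics*, 43:2259–2295.

JOHANNES, J. and LOIZEAU, X. Adaptive Bayesian estimation and self informative limit in indirect Gaussian sequence space models. Manuscript.

JOHANNES, J., SIMONI, A., and SCHENK, R. (2016). Adaptive Bayesian estimation in indirect Gaussian sequence space models. arXiv:1502.00184.

JØRGENSEN, B. (1987). Exponential dispersion models. *Journal of the Royal Statistical Society B*, 49:127–162.

KNAPIK, B. and SALOMOND, J.-B. (2018). A general approach to posterior contraction in nonparametric inverse problems. *Bernoulli*, 24:2091–2121.

LI, C. T. and EL GAMAL, A. (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64:6967–6978.

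MERHAV, N., KAPLAN, G., LAPIDOTH, A., and SHAMAI, S. (1994). On information rates for mismatched decoders. *IEEE Transactions on Information Theory*, 40:1953–1967.

MÜLLER, U. K. and NORETS, A. (2016). Coverage inducing priors in nonstandard inference problems. *Journal of the American Statistical Association*, 111:1233–1241.

RAY, K. (2013). Bayesian inverse problems with non-conjugate priors. *Electronic Journal of Statistics*, 7:2516–2549.

RITOV, Y., BICKEL, P. J., GAMST, A. C., and KLEIJN, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: can it be CODA? *Statistical Science*, 29:619–639.

WALD, A. (1950). *Statistical Decision Functions*. Wiley.
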